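# Second Order Sufficient Conditions for Non-Unique Minimizers: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gavriel and Vinter gave a test of weak local optimality for an extremal belonging to a family of extremals of equal cost. It applies to smooth problems with endpoint equality constraints, under the strengthened Legendre condition and controllability. It requires a solution of the Riccati equation, and positivity of a boundary matrix on those linearized endpoint variations that are orthogonal to the family. We give a short, self-contained proof, based on a finite dimensional lemma about endpoints and an integral identity along the reference extremal. The proof allows a running cost, makes the rank hypothesis of the original theorem unnecessary, and yields quadratic growth of the cost away from the family, locally in the weak sense. The same lemma gives their abstract Hilbert space theorem in a few lines, without constraint regularity, provided that the set of permitted increments is symmetric or the Taylor expansions hold for differences of increments. An example shows that the abstract theorem needs such a proviso.

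**Keywords:** Optimal Control, Second Order Conditions, Non-Isolated Minimizers, Riccati Equation.

## 1 Introduction

An extremal of an optimal control problem need not be a local minimizer, and the usual way to certify that it is one is to show that the second variation is coercive. Coercivity, however, makes the minimizer isolated. It therefore fails whenever a continuous symmetry, such as time translation in a periodic problem, moves the extremal without changing the cost.

The theory for isolated minimizers is classical; see [9], [10], [11] and, for periodic boundary conditions, [1], [5]. Non-isolated minimizers were studied by Speyer and Evans [12] in periodic control, and by Bonnans and Ioffe [2] and Bonnans and Shapiro [3] in mathematical programming. Gavriel and Vinter [8], following the preliminary accounts [6], [7], treated general endpoint constraints and general families of extremals. Their main results are a sufficient condition for control problems [8, Thm. 4.2] and an abstract theorem from which they deduce it [8, Thm. 5.3]. We know of no proofs of these results apart from theirs.

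Their argument has several layers. In the abstract theorem, a metric regularity hypothesis is used to correct each increment so that it satisfies the linearized constraints exactly. The passage to control problems then requires derivatives of the endpoint map and a right inverse built from the controllability Gramian. It also requires a two-parameter family of perturbed Riccati and Hamiltonian systems, and a Hamilton–Jacobi computation of the values of the associated linear-quadratic problems.

This paper proves both results without any of these constructions. We compare a competing process with a suitable member of the family, but we express their difference using the linearization along the *reference* extremal. The difference satisfies the linearized dynamics only up to a small residual, and we leave it uncorrected. The residual enters an exact formula for the second variation through a single term, which is negligible. Only the Riccati solution provided by the hypotheses is ever used.

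The ingredients are not new. The choice of a member of the family by an orthogonality condition on the endpoints comes from [8, Lemma 5.5], and we prove what we need of it afresh. Completing the square with a Riccati solution goes back to Legendre; see [4], [10]. Splitting a variation into a Jacobi field and a part with zero endpoints is also classical, and is used for periodic problems in [5, Thm. 3.1]. Our contribution is to combine these so that no correction or perturbation analysis is needed. As by-products, the rank and constraint regularity hypotheses of [8] disappear, and we obtain quadratic growth on the neighborhoods in which optimality is asserted. The introduction of [8] considered quadratic growth unlikely to follow from conditions of this kind.

Two points in the formulation of [8] need care. First, the control theorem is stated there for a pure endpoint cost, for which its hypotheses are incompatible (Section 4). We make no use of this fact, and prove the theorem with an arbitrary running cost, as the applications in [8] require. Second, the abstract theorem tacitly uses symmetry of the set of increments, and is false without some such assumption (Section 5 and the Appendix).

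**Notation.** We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $a\cdot b$ for the Euclidean inner product, and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the Lebesgue norms on $[0,T]$. Relations between functions of $t$ hold almost everywhere. The symbol $\mathcal A$ denotes an open ball about the origin in $\mathbb R^s$.

## 2 Problem Formulation and Hypotheses

We study the problem

$$
(P)\quad\begin{cases}
\text{Minimize } J(x,u):=c(x(0),x(T))+\displaystyle\int_0^T L(t,x(t),u(t))\,dt\\
\text{over } x\in W^{1,1}([0,T];\mathbb R^n)\text{ and measurable } u:[0,T]\to\mathbb R^d\\
\text{subject to } \dot x=f(t,x,u),\quad m(x(0),x(T))=0\in\mathbb R^k .
\end{cases}
$$

A pair $(x,u)$ satisfying the constraints is an *admissible process*. An admissible process $(\bar x,\bar u)$ is a *weak local minimizer* if, for some $\epsilon>0$, it minimizes $J$ among admissible processes with

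$$
\|x-\bar x\|_\infty\le\epsilon,\qquad \|u-\bar u\|_\infty\le\epsilon. \tag{1}
$$

Put $H(t,x,p,u):=p\cdot f(t,x,u)+L(t,x,u)$ and $h(x_0,x_1;\nu):=c(x_0,x_1)+\nu\cdot m(x_0,x_1)$. An admissible process $(\bar x,\bar u)$ is a *weak normal extremal*, with multipliers $p\in W^{1,1}$ and $\nu\in\mathbb R^k$, if

$$
-\dot p=H_x,\qquad H_u=0,\qquad (-p(0),p(T))=\nabla h(\bar x(0),\bar x(T);\nu), \tag{2}
$$

where the derivatives of $H$ are evaluated at $(t,\bar x,p,\bar u)$. (The minus sign before $p(0)$ is missing from the corresponding display of [8]. This is a misprint, as the multiplier relations (26) of that paper show.)

Fix such an extremal and, evaluating along it, define

$$
A:=f_x,\quad B:=f_u,\quad Q:=H_{xx},\quad D:=H_{xu},\quad R:=H_{uu},\quad C:=\nabla^2h,\quad M:=\nabla m .
$$

The hypotheses are those of [8], with $L$ treated like $f$.

**(H1)** $c$ and $m$ are of class $C^2$. The functions $f$ and $L$ are of class $C^2$ in $(x,u)$, and they and their $(x,u)$-derivatives up to order two are continuous in $(t,x,u)$.

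**(H2)** $R(t)\ge\rho I$ for some $\rho>0$.

**(H3)** $(A,B)$ is controllable on $[0,T]$: every vector in $\mathbb R^n$ equals $y(T)$ for some solution of $\dot y=Ay+Bv$, $y(0)=0$, with $v\in L^2$.

**(H4)** $\bar u$ is essentially bounded.

In particular, $A,B,Q,D,R$ and $R^{-1}$ are essentially bounded.

## 3 The Second Variation

The integrand of the second variation is the quadratic form

$$
\omega(y,v):=y^TQy+2y^TDv+v^TRv .
$$

We write $\omega(y,v;y',v')$ for the associated symmetric bilinear form. The *Riccati equation* is

$$
\dot P+PA+A^TP+Q-K^TRK=0,\qquad K:=R^{-1}(B^TP+D^T). \tag{3}
$$

A *Jacobi field* is a solution $(\eta,\mu,q)$ of

$$
\dot\eta=A\eta+B\mu,\qquad -\dot q=A^Tq+Q\eta+D\mu,\qquad 0=B^Tq+D^T\eta+R\mu. \tag{4}
$$

Eliminating $\mu$ gives the linear Hamiltonian system for $(\eta,q)$. Partition its transition matrix from time $T$ to time $0$ as follows:

$$
\begin{bmatrix}\eta(0)\\ q(0)\end{bmatrix}=\begin{bmatrix}\phi_{11}&\phi_{12}\\ \phi_{21}&\phi_{22}\end{bmatrix}\begin{bmatrix}\eta(T)\\ q(T)\end{bmatrix}. \tag{5}
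$$

We shall use two classical identities, written for pairs that need not obey the linearized dynamics. Take any $(y,v)\in W^{1,1}\times L^2$, and call $r:=\dot y-Ay-Bv$ its *residual*. For every Jacobi field, (4) gives $\omega(\eta,\mu;y,v)=-\dot q\cdot y-q\cdot(Ay+Bv)$, that is,

$$
\omega(\eta,\mu;y,v)=-\tfrac{d}{dt}(q\cdot y)+q\cdot r. \tag{6}
$$

For every symmetric solution $P$ of (3), we have $\frac{d}{dt}(y^TPy)=y^T(K^TRK-Q)y+2y^TPBv+2y^TPr$. Since $PB+D=K^TR$, this says that

$$
\omega(y,v)=(v+Ky)^TR(v+Ky)-\tfrac{d}{dt}(y^TPy)+2y^TPr. \tag{7}
$$

**Lemma 3.1.** *Assume (H1)–(H4), and suppose that (3) has a symmetric solution on $[0,T]$. Then $\phi_{12}$ is invertible.*

This is known [8, Lemma 3.2]. A short proof from (6) and (7) is given in the Appendix. The boundary matrix of [8] is

$$
\mathcal W:=C+\begin{bmatrix}\phi_{22}\phi_{12}^{-1}&\phi_{21}-\phi_{22}\phi_{12}^{-1}\phi_{11}\\ -\phi_{12}^{-1}&\phi_{12}^{-1}\phi_{11}\end{bmatrix}.
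$$

By Lemma 3.1, each $\xi\in\mathbb R^{2n}$ equals $(\eta(0),\eta(T))$ for exactly one Jacobi field, which depends linearly on $\xi$. Solving (5) for $q(0)$ and $q(T)$ gives $(q(0),-q(T))=(\mathcal W-C)\xi$. Integrating (6) with $(y,v)=(\eta,\mu)$, we obtain

$$
\xi^TC\xi+\int_0^T\omega(\eta,\mu)\,dt=\xi^T\mathcal W\xi. \tag{8}
$$

## 4 The Sufficient Condition for Non-Unique Minimizers

**Definition 4.1.** The extremal $(\bar x,\bar u,p,\nu)$ is *embedded in the family* $\{(x^\alpha,u^\alpha,p^\alpha,\nu^\alpha)\mid\alpha\in\mathcal A\}$ if it is the member with $\alpha=0$ and the following conditions hold.

**(F1)** Each member is a weak normal extremal, and $J(x^\alpha,u^\alpha)=J(\bar x,\bar u)$.

**(F2)** The map $\alpha\mapsto(x^\alpha,u^\alpha,p^\alpha,\nu^\alpha)$ is continuous into $L^\infty\times L^\infty\times L^\infty\times\mathbb R^k$.

**(F3)** The map $e(\alpha):=(x^\alpha(0),x^\alpha(T))$ is differentiable at $0$. Its derivative there is denoted by $\Gamma$.

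**Theorem 4.2.** *Let $(\bar x,\bar u)$ be a weak normal extremal that satisfies (H1)–(H4) and is embedded in a family satisfying (F1)–(F3). Suppose that*

*(i) equation (3) has a symmetric solution on $[0,T]$;*

*(ii) $\xi^T\mathcal W\xi>0$ for all non-zero $\xi\in\mathbb R^{2n}$ with $M\xi=0$ and $\Gamma^T\xi=0$.*

*Then $(\bar x,\bar u)$ is a weak local minimizer. Moreover, there exist $\epsilon,\kappa>0$ such that every admissible process satisfying (1) also satisfies*

$$
J(x,u)\ge J(\bar x,\bar u)+\kappa\left(\|x-x^\alpha\|_\infty^2+\|u-u^\alpha\|_2^2\right)\quad\text{for some }\alpha\in\mathcal A .
$$

This contains [8, Thm. 4.2], which has $L=0$ and assumes in addition that $e$ is of class $C^1$ and that the rows of $\Gamma^T$ and $M$ are linearly independent.

The running cost is needed to give the statement content. If $L=0$, then (2) reads $-\dot p=A^Tp$, $B^Tp=0$, so $p\cdot y$ is constant along every solution of $\dot y=Ay+Bv$. Hypothesis (H3) then forces $p\equiv0$, and hence $R\equiv0$, contrary to (H2). The applications in [8, Sections 7 and 8] have integral costs, and fall under the formulation above.

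The proof is given in Section 6. From the next section it uses only Lemma 5.2.

## 5 The Abstract Theorem

Let $Z$ be a Hilbert space, and take maps $\Pi:Z\to\mathbb R^N$, $F:\mathbb R^N\to\mathbb R$ and $G:\mathbb R^N\to\mathbb R^k$. Consider the problem

$$
(AF)\qquad \text{Minimize } F\circ\Pi(z)\quad\text{subject to}\quad G\circ\Pi(z)=0 .
$$

Let $\mathcal D$ be a convex subset of the unit ball of $Z$ containing $0$. A feasible point $\bar z$ is a *$\mathcal D$-local minimizer* if, for some $\epsilon>0$, it minimizes the cost over the feasible points of $\bar z+\epsilon\mathcal D$.

Let $z^\alpha$, $\alpha\in\mathcal A$, be feasible points of equal cost, with $z^0=\bar z$ and with multipliers $\nu^\alpha\in\mathbb R^k$. Put $h^\alpha:=(F+\nu^\alpha\cdot G)\circ\Pi$ and $e(\alpha):=\Pi(z^\alpha)$. We assume the following.

**(A1)** $G$ is of class $C^1$. The map $e$ is continuous on $\mathcal A$, and has a derivative $\Gamma$ at $0$.

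**(A2)** For each $\epsilon>0$, we have $z^\alpha\in\bar z+\epsilon\mathcal D$ for all sufficiently small $\alpha$.

**(A3)** There are bounded linear maps $D\Pi^\alpha:Z\to\mathbb R^N$ and $D^2h^\alpha:Z\to Z$, and a function $\theta$ with $\theta(\epsilon)\to0$ as $\epsilon\downarrow0$, such that

$$
\begin{aligned}
\left|h^\alpha(z^\alpha+\Delta)-h^\alpha(z^\alpha)-\tfrac12\langle\Delta,D^2h^\alpha\Delta\rangle\right|&\le\theta(\epsilon)\|\Delta\|^2,\\
\left|\Pi(z^\alpha+\Delta)-\Pi(z^\alpha)-D\Pi^\alpha\Delta\right|&\le\theta(\epsilon)\|\Delta\|
\end{aligned}
$$

for all $\alpha\in\mathcal A$, $\epsilon>0$ and $\Delta\in\epsilon(\mathcal D-\mathcal D)$. The absence of a linear term in the first expansion says that $z^\alpha$ is an extremal.

**(A4)** There are $N\times N$ matrices $\mathcal W^{\alpha,\delta}$, defined for $\alpha\in\mathcal A$ and $0\le\delta\le\bar\delta$ (where $\bar\delta>0$) and continuous at $(0,0)$, such that

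$$
\langle\Delta,D^2h^\alpha\Delta\rangle\ge\delta\|\Delta\|^2+(D\Pi^\alpha\Delta)^T\mathcal W^{\alpha,\delta}(D\Pi^\alpha\Delta)\qquad\text{for all }\Delta\in Z .
$$

Furthermore, $\xi^T\mathcal W^{0,0}\xi>0$ for all non-zero $\xi$ with $\Gamma^T\xi=0$ and $\nabla G(e(0))\xi=0$.

**Theorem 5.1.** *Under (A1)–(A4), $\bar z$ is a $\mathcal D$-local minimizer. Moreover, there exist $\epsilon,\kappa>0$ such that every feasible $z\in\bar z+\epsilon\mathcal D$ satisfies*

$$
F\circ\Pi(z)\ge F\circ\Pi(\bar z)+\kappa\|z-z^\alpha\|^2\quad\text{for some }\alpha\in\mathcal A .
$$

**Comments.**

(i) If $\mathcal D$ is symmetric, as it is in the application made in [8], then $\mathcal D-\mathcal D=2\mathcal D$. In that case (A1)–(A4) follow from hypotheses (AH1)–(AH3) and (AH5) of [8, Thm. 5.3]. The constraint regularity hypothesis (AH4) of that theorem is not needed.

(ii) In [8] the expansions are postulated only for $\Delta\in\epsilon\mathcal D$, and symmetry is not listed as a hypothesis. They are nevertheless applied, in estimate (11) there, to a difference of two increments. The example in the Appendix shows that the theorem fails for non-symmetric $\mathcal D$ if the expansions are assumed only on $\epsilon\mathcal D$.

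The following finite dimensional lemma selects the member of the family with which a competitor will be compared.

**Lemma 5.2.** *Let $e:\mathcal A\to\mathbb R^N$ be continuous, with derivative $\Gamma$ at $0$. Let $G$ be a $C^1$ map with $G\circ e\equiv0$, and put $M:=\nabla G(e(0))$. Let $W$ be a matrix such that $\xi^TW\xi>0$ for all non-zero $\xi$ with $\Gamma^T\xi=0$ and $M\xi=0$.*

*Then there is $\gamma>0$ with the following property. To every $b$ near $e(0)$ with $G(b)=0$ one can assign $\alpha(b)\in\mathcal A$, with $\alpha(b)\to0$ as $b\to e(0)$, so that $\xi:=b-e(\alpha(b))$ satisfies*

$$
\xi^TW\xi\ge\gamma|\xi|^2 .
$$

*Proof.* Restricting $\alpha$ to $(\ker\Gamma)^\perp$ does not change the range of $\Gamma$, so we may assume that $\Gamma$ is injective. (If $\Gamma=0$, take $\alpha(b)=0$ and pass to the next paragraph.) Put $\Gamma^+:=(\Gamma^T\Gamma)^{-1}\Gamma^T$. For $b$ near $e(0)$, the continuous map

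$$
\alpha\mapsto\alpha+\Gamma^+(b-e(\alpha))=\Gamma^+(b-e(0))+o(|\alpha|)
$$

sends the closed ball of radius $2|\Gamma^+(b-e(0))|$ about $0$ into itself. By Brouwer's theorem it has a fixed point $\alpha(b)$ in that ball. Thus $\alpha(b)\to0$ and $\Gamma^T\xi=0$.

Since $G$ is $C^1$, we also have $0=G(b)-G(e(\alpha(b)))=M\xi+o(|\xi|)$ as $b\to e(0)$. By compactness of the unit sphere, there are $\gamma,\beta>0$ such that $\zeta^TW\zeta\ge\gamma|\zeta|^2$ whenever $\Gamma^T\zeta=0$ and $|M\zeta|\le\beta|\zeta|$. For $b$ near $e(0)$, this applies to $\zeta=\xi$. $\square$

When $e$ is $C^1$, as in [8, Thm. 4.2], Brouwer's theorem can be replaced by the inverse function theorem applied to $\Gamma^Te$.

**Proof of Thm. 5.1.** Take a feasible $z\in\bar z+\epsilon\mathcal D$. All limits below are as $\epsilon\downarrow0$, uniformly in $z$. By (A3) at $\alpha=0$, we have $b:=\Pi(z)\to e(0)$. Let $\gamma$, $\alpha=\alpha(b)$ and $\xi$ be given by Lemma 5.2 with $W=\mathcal W^{0,0}$, and put $\Delta:=z-z^\alpha$. By (A2), $\Delta\in\epsilon'(\mathcal D-\mathcal D)$ with $\epsilon'\to0$. Hence (A3) applies, and in particular $D\Pi^\alpha\Delta=\xi+o(\|\Delta\|)$.

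Fix $\delta>0$, independently of $\epsilon$, such that $|\mathcal W^{\alpha,\delta}-\mathcal W^{0,0}|\le\gamma/2$ for all small $\alpha$. Since $z$ and $z^\alpha$ are feasible and $z^\alpha$ has the same cost as $\bar z$, (A3) and (A4) give

$$
\begin{aligned}
2\big(F\circ\Pi(z)-F\circ\Pi(\bar z)\big)&=2\big(h^\alpha(z)-h^\alpha(z^\alpha)\big)\\
&\ge\delta\|\Delta\|^2+\xi^T\mathcal W^{\alpha,\delta}\xi+o(\|\Delta\|^2+|\xi|^2)\\
&\ge\delta\|\Delta\|^2+\tfrac\gamma2|\xi|^2+o(\|\Delta\|^2+|\xi|^2).
\end{aligned}
$$

For small $\epsilon$, the right side is at least $\frac\delta2\|\Delta\|^2$. $\square$

## 6 Proof of Theorem 4.2

Take an admissible process $(x,u)$ satisfying (1). The symbols $O$ and $o$ refer to $\epsilon\downarrow0$, and are uniform over such processes. Apply Lemma 5.2 with $G=m$, $W=\mathcal W$ and $b=(x(0),x(T))$. With $\alpha=\alpha(b)$, put

$$
y:=x-x^\alpha,\qquad v:=u-u^\alpha,\qquad \xi:=(y(0),y(T)),\qquad \sigma:=\|y\|_\infty+\|v\|_2 .
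$$

Then $\xi^T\mathcal W\xi\ge\gamma|\xi|^2$ and $\alpha\to0$.

**Step 1: Taylor expansion.** Both $(x,u)$ and $(x^\alpha,u^\alpha)$ tend uniformly to $(\bar x,\bar u)$, and $(p^\alpha,\nu^\alpha)\to(p,\nu)$, by (1) and (F2). By (H1), (H4) and uniform continuity on compact sets, the derivatives of $f$, $H$ and $h$ at points between the two processes differ from their reference values by $o(1)$, uniformly in $t$.

Since $\dot y=f(t,x,u)-f(t,x^\alpha,u^\alpha)$, the residual $r=\dot y-Ay-Bv$ therefore satisfies

$$
\|r\|_1=o(\sigma). \tag{9}
$$

By (F1) and admissibility,

$$
J(x,u)-J(\bar x,\bar u)=h(b;\nu^\alpha)-h(e(\alpha);\nu^\alpha)+\int_0^T\big[H(t,x,p^\alpha,u)-H(t,x^\alpha,p^\alpha,u^\alpha)-p^\alpha\cdot\dot y\big]dt .
$$

Expand $h$ and $H$ to second order about the extremal with index $\alpha$. By (2) for that extremal, the terms linear in $(y,v)$ add up to $[p^\alpha\cdot y]_0^T-\int_0^T(\dot p^\alpha\cdot y+p^\alpha\cdot\dot y)\,dt=0$. Hence

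$$
2\big(J(x,u)-J(\bar x,\bar u)\big)=\xi^TC\xi+\int_0^T\omega(y,v)\,dt+o(\sigma^2). \tag{10}
$$

**Step 2: An exact formula.** Let $(\eta,\mu,q)$ be the Jacobi field with endpoints $\xi$, and put

$$
\tilde y:=y-\eta,\qquad \tilde v:=v-\mu,\qquad w:=\tilde v+K\tilde y .
$$

The pair $(\tilde y,\tilde v)$ has the same residual $r$, and $\tilde y(0)=\tilde y(T)=0$. Write

$$
\omega(y,v)=\omega(\eta,\mu)+2\omega(\eta,\mu;\tilde y,\tilde v)+\omega(\tilde y,\tilde v),
$$

and integrate the three terms using (8), (6) and (7), respectively. The boundary terms from (6) and (7) vanish, leaving

$$
\xi^TC\xi+\int_0^T\omega(y,v)\,dt=\xi^T\mathcal W\xi+\int_0^Tw^TRw\,dt+2\int_0^T(q+P\tilde y)\cdot r\,dt. \tag{11}
$$

**Step 3: Conclusion.** The Jacobi field depends linearly on $\xi$, so

$$
\|\eta\|_\infty+\|\mu\|_\infty+\|q\|_\infty=O(|\xi|). \tag{12}
$$

Thus $\|q+P\tilde y\|_\infty=O(\sigma)$, and by (9) the last integral in (11) is $o(\sigma^2)$. From (10), (11) and (H2),

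$$
2\big(J(x,u)-J(\bar x,\bar u)\big)\ge\gamma|\xi|^2+\rho\|w\|_2^2+o(\sigma^2). \tag{13}
$$

Finally, $\dot{\tilde y}=(A-BK)\tilde y+Bw+r$ and $\tilde y(0)=0$. Gronwall's inequality shows that $\|\tilde y\|_\infty$, and hence also $\|\tilde v\|_2$, is $O(\|w\|_2+\|r\|_1)$. Together with (9) and (12), this gives $\sigma=O(|\xi|+\|w\|_2)+o(\sigma)$, and so $\sigma=O(|\xi|+\|w\|_2)$. For small $\epsilon$, the right side of (13) is therefore at least a fixed positive multiple of $\sigma^2$. $\square$

## 7 Periodic Problems

Suppose that $f$ and $L$ do not depend on $t$, that $c=0$, and that $m(x_0,x_1)=x_0-x_1$. We recover [8, Thm. 7.1].

**Corollary 7.1.** *Let $(\bar x,\bar u)$ be a weak normal extremal satisfying (H1)–(H4), with $\bar u$ continuous and $\bar u(0)=\bar u(T)$. Suppose that (3) has a symmetric solution on $[0,T]$, and that*

$$
\zeta^T\big[\phi_{21}+(I-\phi_{22})\phi_{12}^{-1}(\phi_{11}-I)\big]\zeta>0
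$$

*for all non-zero $\zeta\in\mathbb R^n$ orthogonal to $\dot{\bar x}(0)$. Then $(\bar x,\bar u)$ is a weak local minimizer.*

*Proof.* By (2), $p(0)=p(T)$. Extend $\bar x$, $\bar u$ and $p$ periodically. Their translates by $\alpha$, with $\nu^\alpha=-p(\alpha)$, satisfy (F1)–(F3), and $\Gamma=(\dot{\bar x}(0),\dot{\bar x}(0))$. The vectors in condition (ii) of Thm. 4.2 are $\xi=(\zeta,\zeta)$ with $\zeta\cdot\dot{\bar x}(0)=0$. For these, $\xi^T\mathcal W\xi$ is the displayed expression. $\square$

## 8 Example

The following rotationally invariant problem in $\mathbb R^2$ shows that the hypotheses of Thm. 4.2 can be met:

$$
\text{Minimize }\ \tfrac14|x(1)|^4-|x(1)|^2+\tfrac12\int_0^1|u|^2dt\quad\text{subject to}\quad\dot x=u,\quad x(0)=0 .
$$

With $a_\alpha:=(\cos\alpha,\sin\alpha)$, the formulae $x^\alpha=ta_\alpha$, $u^\alpha=\nu^\alpha=a_\alpha$, $p^\alpha=-a_\alpha$ define a family of extremals of cost $-\frac14$. Here $A=Q=D=0$ and $B=R=I$, so $P=0$ solves (3), and $\phi_{11}=\phi_{12}=I$.

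At $\alpha=0$ we have $\Gamma=(0,0,0,1)^T$. The constraint $M\xi=0$ means that $\xi=(0,0,\zeta_1,\zeta_2)$, and then $\xi^T\mathcal W\xi=2\zeta_1^2$. This form vanishes on $\Gamma$, so the second variation is not coercive. It is positive when $\Gamma^T\xi=\zeta_2=0$ and $\xi\neq0$, so Thm. 4.2 applies.

## Appendix

**Proof of Lemma 3.1.** Suppose that $\phi_{12}a=0$. The Jacobi field with $\eta(T)=0$ and $q(T)=a$ then has $\eta(0)=0$. Integrating (6) and (7) with $(y,v)=(\eta,\mu)$ gives

$$
0=\int_0^T\omega(\eta,\mu)\,dt=\int_0^T(\mu+K\eta)^TR(\mu+K\eta)\,dt .
$$

Hence $\mu=-K\eta$ and $\dot\eta=(A-BK)\eta$, so $\eta$ and $\mu$ vanish identically. Now (6) shows that $q\cdot y$ is constant along every solution of $\dot y=Ay+Bv$. Thus $a\cdot y(T)=0$ whenever $y(0)=0$, and (H3) gives $a=0$. $\square$

**An example with non-symmetric $\mathcal D$.** This example supports Comment (ii) of Section 5, and is not used in the proofs. Take $Z=\mathbb R^2$, $\mathcal D=\{z:|z|<1,\ z_2\ge0\}$, $z^\alpha=(\alpha,\alpha^2)$ and $\nu^\alpha=0$, for $|\alpha|<\frac12$. Put $\psi(z):=(z_2-z_1^2)^2$, and define

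$$
\varphi(z):=\begin{cases}\psi(z)&\text{if }z_2\ne0,\\ -z_1^4&\text{if }z_2=0,\end{cases}\qquad \Pi(z):=(z_1,z_2,\varphi(z),0),\qquad F(b):=b_3,\qquad G(b):=b_4 .
$$

For $\alpha\ne0$ we have $\varphi=\psi$ on $z^\alpha+\epsilon\mathcal D$, while $|\varphi(z)-\psi(z)|\le2|z|^4$ everywhere. The expansions in (A3) therefore hold for $\Delta\in\epsilon\mathcal D$, uniformly in $\alpha$, with $D^2h^\alpha=\nabla^2\psi(z^\alpha)$ and $D\Pi^\alpha\Delta=(\Delta,0,0)$.

Conditions (A1) and (A2) hold, with $\Gamma=(1,0,0,0)^T$. So does (A4), with the block diagonal matrix $\mathcal W^{\alpha,\delta}=\operatorname{diag}(\nabla^2\psi(z^\alpha)-\delta I,1,1)$, since $\mathcal W^{0,0}=\operatorname{diag}(0,2,1,1)$. Hypothesis (AH4) of [8] holds too: $\Gamma^T$ and $\nabla G$ are independent, and the correction of an increment $(y_1,y_2)$ required there is $(0,y_2)$. Yet $\varphi(z_1,0)<\varphi(0)$ for all $z_1\ne0$, so $0$ is not a $\mathcal D$-local minimizer.
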